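# α-Boost: Sharp Convergence Rates for AdaBoost via Row and Base Model Rescaling

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaBoost comes within $\varepsilon$ of the optimal exponential loss in $C/\varepsilon$ rounds, where $C$ depends on the data. For $m$ examples and weak hypotheses with values in $\{-1,0,1\}$, the known bound on $C$ is doubly exponential in $m$. Mukherjee, Rudin and Schapire conjectured that $2^{O(m\ln m)}\varepsilon^{-(1+o(1))}$ rounds suffice. In this paper, we prove the conjecture with the bound $2m^{m+2}/\varepsilon$, and we construct binary instances that require $(m/200)^m/\varepsilon$ rounds. Our proof rescales the weighted feature matrix row by row. Adapting an idea from fine-tuning, we further show that doubling the ensemble itself on a fixed schedule reduces the dependence on the accuracy from $1/\varepsilon$ to $\ln(1/\varepsilon)$ on every dataset.

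## 1 Introduction

AdaBoost (Freund & Schapire, 1997) builds a classifier by freezing its current ensemble and adding one weak hypothesis at a time. When the sample is separable, the margin controls how fast the exponential loss decreases. Without separability, the loss may have no minimizer, and the known guarantees are much weaker.

Schapire (2010) asked for the rate of convergence in this general case. Mukherjee et al. (2013) proved a bound of $C/\varepsilon$ rounds. For feature matrices with entries in $\{-1,0,1\}$, their estimate of $C$ is doubly exponential in the sample size $m$. In Section 4 of their paper, they conjectured that $2^{O(m\ln m)}\varepsilon^{-(1+o(1))}$ rounds suffice.

In this paper, we approach this question through a row scaling that resembles $\alpha$-LoRA (El Firdoussi et al., 2025). That method multiplies the rows of a frozen weight matrix by a vector $\boldsymbol\alpha$ before adding an adapter, and the best $\boldsymbol\alpha$ generally differs from $\mathbf 1$. We scale the rows of the weighted feature matrix that AdaBoost sees in a given round. The optimal scaling splits this matrix into a part on which the ensemble is already optimal and a separable remainder. The first part certifies a lower bound on the optimal loss, and the second forces a large edge.

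**Summary of contributions.**

1. We prove that AdaBoost needs at most $2/(\gamma^2\varepsilon)$ rounds, where $\gamma$ is the least margin of a separable subsample. This settles the conjecture, without the $o(1)$.
2. We show that the worst case over samples of size $m$ is $m^m e^{O(m)}/\varepsilon$ rounds, where the $O(m)$ term may have either sign. This holds for all $\varepsilon\le 1/(5m^2)$.
3. We show that $O(\ln\ln(1/\varepsilon))$ doublings of the ensemble give linear convergence on every dataset. Rescalings that never increase the loss cannot achieve this.

## 2 Related work

**Convergence of boosting.** Collins et al. (2002) proved that AdaBoost converges to the optimal loss. Linear rates are known for separable samples (Freund & Schapire, 1997) and when a minimizer exists (Rätsch et al., 2002; Telgarsky, 2012). The closest work is Mukherjee et al. (2013). Besides the $C/\varepsilon$ bound, they show that $13B^6/\varepsilon^5$ rounds suffice to compete with a combination of $\ell_1$-norm $B$. This gives a singly exponential dependence on $m$ at the price of a fifth power of $1/\varepsilon$. Their lower bounds are $\Omega(2^m\ln(1/\varepsilon)/\ln m)$ on one family and $\Omega(1/\varepsilon)$ on a separate instance. Telgarsky (2012) obtains data-dependent $O(1/\varepsilon)$ bounds for a family of losses that includes the logistic loss. Both papers split the sample into examples whose loss can vanish and examples whose margins stay bounded. We use this split in Theorems 4.5 and 4.6.

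**Error bounds and condition numbers.** The quantity $1/\gamma$ is a Hoffman constant (Hoffman, 1952), in the form given by Peña et al. (2021). Error bounds have long been combined with strong convexity to analyze coordinate descent (Luo & Tseng, 1992). Telgarsky (2012) compares the edge with the distance from the example weights to the dual feasible set. Our comparison point is a coordinatewise *shrinkage* of those weights, which removes the need for a strong convexity constant. Our lower bound uses the ill-conditioned sign matrices of Alon & Vu (1997), which build on Håstad (1994).

**Rescaling a trained model.** El Firdoussi et al. (2025) compute the optimal scale of a base classifier in a Gaussian mixture model. We borrow their extra degree of freedom for our doubling rule, but not their random matrix analysis. Shrinking the ensemble appears in AdaBoost.S (Mukherjee et al., 2013) and in re-scale boosting (Lin et al., 2015). Wang et al. (2024) periodically enlarge gradient descent iterates to speed up margin maximization on separable data. Our doubling rule is related to theirs, but it addresses non-separable data, where enlarging the model can increase the loss.

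## 3 Problem setting and Background

### 3.1 Theoretical setting

We are given examples $(x_i,y_i)_{i\le m}$, weak hypotheses $h_1,\dots,h_N$, and a distribution $D$ on the examples. The feature matrix is $M_{ij}=y_ih_j(x_i)$. An ensemble $\lambda\in\mathbb R^N$ has margins $v=M\lambda$, and we set
$$
w_i(\lambda)=D_ie^{-v_i},\qquad L(\lambda)=\sum_iw_i(\lambda),\qquad L^\star=\inf_\lambda L(\lambda),\qquad f(\lambda)=L(\lambda)-L^\star .
$$
We call $f$ the **gap**. Note that $\nabla L=-M^\top w$.

**Boosting phase.** AdaBoost starts from $\lambda_0=0$. In each round it picks a column $j$ maximizing $|(M^\top w)_j|$, with ties broken arbitrarily, and updates
$$
\lambda\leftarrow\lambda+\eta e_j,\qquad \eta=\operatorname{artanh}\frac{(M^\top w)_j}{L(\lambda)} .
$$
The **edge** of the round is $\delta=\tanh|\eta|$. If $\delta=1$, the step is infinite and the run ends with loss $0$. We write $f_t$ for the gap after $t$ rounds, and $T(\varepsilon)$ for the first $t$ with $f_t\le\varepsilon$.

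**Rescaling phase.** Freeze a weight vector $w\ge0$ and consider the matrix $\operatorname{diag}(w)M$. We scale its rows so that every column sums to zero, keeping as much weight as possible:
$$
\boldsymbol\alpha^\star\in\arg\max\left\{\langle\boldsymbol\alpha,w\rangle:\ \boldsymbol\alpha\in[0,1]^m,\ M^\top(\boldsymbol\alpha\odot w)=0\right\}.\tag{1}
$$
Here $\odot$ is the entrywise product. The feasible set is compact and contains $0$, so a maximizer exists.

**Remark 3.1 (About the meaning of $\boldsymbol\alpha$).** For $w=w(\lambda)$, a vector $\boldsymbol\alpha\in[0,1]^m$ is feasible exactly when $\lambda$ minimizes the rescaled loss $\sum_i\alpha_iD_ie^{-v_i}$. In particular, $\boldsymbol\alpha=\mathbf 1$ is feasible only at a minimizer of $L$. Problem (1) is used only in the analysis, and AdaBoost is unchanged.

### 3.2 Polyhedral background

**Definition 3.2 (Margin of a subsample).** For nonempty $S\subseteq[m]$, let $\Delta(S)$ be the set of probability vectors supported in $S$, and put
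$$
\gamma(S)=\min_{p\in\Delta(S)}\|M^\top p\|_\infty=\max_{\|\lambda\|_1\le1}\ \min_{i\in S}(M\lambda)_i .
$$
The equality is the minimax theorem. We call $S$ **separable** if $\gamma(S)>0$.

**Definition 3.3 (Least margin).** We define $\gamma=\min\{\gamma(S):S\text{ is separable}\}$.

This number is positive for every $M\neq0$ and does not depend on $D$. If the whole sample is separable, it is the usual margin. The following standard estimate is proved in Appendix A.1.

**Lemma 3.4 (Ternary matrices).** If $M\ne0$ has entries in $\{-1,0,1\}$ and rank $r$, then $\gamma^{-2}\le r^{r+2}$.

## 4 Main results

We work under the following assumption, which implies $\gamma\le1$.

**Assumption 4.1 (Bounded hypotheses).** The matrix $M$ is nonzero and has entries in $[-1,1]$.

Our first theorem describes the solution of (1). The proofs of the next three statements are in Appendix B.

> **Theorem 4.2 (Optimal row scaling).** Let $\boldsymbol\alpha^\star$ solve (1).
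>
> (i) The set $\{i:(1-\alpha_i^\star)w_i>0\}$ is empty or separable, and $\|M^\top w\|_\infty\ge\gamma\,\langle\mathbf 1-\boldsymbol\alpha^\star,w\rangle$.
>
> (ii) If $w=w(\lambda)$, then $\langle\boldsymbol\alpha^\star,w\rangle\le L^\star$.
>
> Consequently, for every $D$ and every $\lambda$,
> $$\|\nabla L(\lambda)\|_\infty\ \ge\ \gamma\,\big(L(\lambda)-L^\star\big).\tag{2}$$

In words, the weight removed by the optimal scaling is at least the gap, and it lies on a separable subsample. A rate follows.

> **Theorem 4.3 (Convergence rate of AdaBoost).** For every $D$, every $t\ge0$ and every $\varepsilon\in(0,1)$,
> $$f_t\le\frac{2}{2+\gamma^2t},\qquad T(\varepsilon)\le\left\lceil\frac2{\gamma^2}\left(\frac{L^\star}{\varepsilon}+\ln\frac1\varepsilon\right)\right\rceil .$$
> If $M$ has entries in $\{-1,0,1\}$ and rank $r$, then
> $$T(\varepsilon)\le\frac{2r^{r+2}}{\varepsilon}\le\frac{2m^{m+2}}{\varepsilon}.$$

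The last display proves the conjecture. Since $r\le N$, it also gives a bound that is independent of the sample size. When $L^\star=0$ and $D$ has full support, the second bound is the classical one of Freund and Schapire.

The factor $\gamma^{-2}$ is the right one for every feature matrix.

**Proposition 4.4 (The least margin characterizes the rate).** For every $M$,
$$
\frac1{30\gamma^2}\ \le\ \sup_D\ \sup_{t\ge0}\ (t+1)f_t\ \le\ \frac2{\gamma^2}.
$$

This lower bound chooses $D$ freely and concerns constant accuracy. **From now on, $D$ is uniform.** The next theorem, proved in Appendix C, shows that the factors $m^m$ and $1/\varepsilon$ are needed simultaneously.

> **Theorem 4.5 (Worst case over samples of size $m$).** For every sufficiently large $m$, there is a matrix $M\in\{-1,1\}^{m\times N}$ with $N=O(m\ln m)$ such that, under every tie-breaking rule,
> $$T(\varepsilon)\ \ge\ \frac{(m/200)^m}{\varepsilon}\qquad\text{for all }0<\varepsilon\le\frac1{5m^2}.$$

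Hence, in this range, the worst-case value of $\ln(\varepsilon T(\varepsilon))$ is $m\ln m+O(m)$, for both binary and ternary hypotheses.

We now put rescaling into the algorithm. The current ensemble serves as a base model. It is multiplied by $\alpha=2$, and further boosting rounds act as the adapter.

**Algorithm ($\alpha$-Boost).** Start from $\lambda=0$. For each stage $k=0,1,2,\dots$:

1. If $L(\lambda)\le1$, replace $\lambda$ by $2\lambda$.
2. Run $2^k$ AdaBoost rounds from $\lambda$. Let $\varepsilon_k$ be the resulting gap.

> **Theorem 4.6 (Base model rescaling gives linear convergence).**
>
> (i) Suppose that $L^\star>0$ and that the infimum is not attained. Then there is $c_M>0$ such that AdaBoost has $T(\varepsilon)\ge c_M/\varepsilon$ for all small $\varepsilon$.
>
> (ii) For every $M$, there is $c'_M>0$ such that $\alpha$-Boost has $\varepsilon_k\le\exp(-c'_M2^k)$ for all large $k$. It therefore reaches gap $\varepsilon$ with $O_M(\ln(1/\varepsilon))$ rounds and $\log_2\ln(1/\varepsilon)+O_M(1)$ rescalings.

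The proof is in Appendix D. Part (i) covers every dataset outside the two cases where AdaBoost is known to converge linearly. For part (ii), doubling roughly squares the loss of the examples whose loss can vanish. It also damages the fit on the other examples, but an adapter of bounded norm repairs that damage.

## 5 Examples

We give two complements, both proved in Appendix E.

### 5.1 Within our theoretical model: choosing $\alpha$ by line search

It is natural to choose $\alpha$ by minimizing $L(\alpha\lambda)$, as AdaBoost.S does over $[0,1]$. This fails to give a linear rate, even when all real $\alpha$ are allowed.

**Proposition 5.1 (Monotone rescaling is slow).** Let $M$ have rows $(1,-1)$, $(1,-1)$, $(-1,1)$ and $(1,1)$. Suppose that between consecutive AdaBoost rounds, $\lambda$ is replaced by any multiple $\alpha\lambda$ with $L(\alpha\lambda)\le L(\lambda)$. Then $f_t=\Omega\big(1/(t\ln^2t)\big)$.

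The scale of the base model must therefore be judged by the loss *after* adaptation.

### 5.2 Beyond our theoretical model: the logistic loss

Theorem 4.2(i) holds for any weight vector, so it applies to other losses.

**Proposition 5.2 (Logistic boosting).** Let $L_{\log}(\lambda)=\frac1m\sum_i\ln(1+e^{-v_i})$. Starting from $0$, choose in each round the coordinate $j$ maximizing $|\partial_jL_{\log}|$, and take the step $-4\,\partial_jL_{\log}$ along it. Then, for $t\ge1$,
$$
L_{\log}(\lambda_t)-\inf L_{\log}\le\frac{(m+1)^2}{2\gamma^2t}.
$$

## 6 Conclusion and limitations

Rescaling the rows of AdaBoost's weighted feature matrix gives a global error bound whose constant is the least margin of a separable subsample. This proves the conjectured singly exponential rate, and our lower bound matches it up to a factor $e^{O(m)}$. Rescaling the ensemble itself gives linear convergence on every dataset.

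Several questions remain. We do not determine the factor $e^{O(m)}$, and Theorem 4.5 requires $\varepsilon\le1/(5m^2)$. The constant in Theorem 4.6(ii) is not bounded in terms of $\gamma$ and may be very poor. Our results concern the training loss, and we have not evaluated $\alpha$-Boost empirically.

# Appendix

Section A collects the lemmas. Section B analyzes the row scaling and proves the upper bounds. Section C constructs the hard instance, Section D treats base model rescaling, and Section E proves the results of Section 5.

**Notations.** We write $g=\|M^\top w\|_\infty$, so that $\delta=g/L$. A prime on $L$ or $f$ denotes the value after one round. The *length* of a round is $|\eta|$.

## A Useful results

### A.1 General lemmas

**Lemma A.1 (One round).** A step of length $s\ge0$ in the direction chosen by AdaBoost gives loss at most $L(\cosh s-\delta\sinh s)$. Moreover,
$$
L'\le\frac{L}{\cosh\eta}\le L-\frac{g^2}{2L},\qquad \ln\cosh\eta\ge\tfrac12|\eta|\tanh|\eta| .
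$$

*Proof.* By convexity, $e^{-sx}\le\cosh s-x\sinh s$ for $x\in[-1,1]$. This gives the first claim. At $s=|\eta|$, the factor equals $1/\cosh\eta=\sqrt{1-\delta^2}\le1-\delta^2/2$. Finally, $\ln\cosh\eta=\int_0^{|\eta|}\tanh$, and $\tanh$ is concave on $[0,\infty)$. ∎

*Proof of Lemma 3.4.* Let $S$ be separable. The polyhedron $\{\lambda:M_S\lambda\ge\mathbf 1\}$ is nonempty. Each of its minimal faces is an affine space $\{\lambda:M_J\lambda=\mathbf 1\}$, where $J\subseteq S$ consists of $\ell\le r$ linearly independent rows.

Choose $\ell$ columns on which $M_J$ is invertible, and take the solution supported on them. The determinant is a nonzero integer. Cramer's rule and Hadamard's inequality therefore bound each coordinate by $\ell^{\ell/2}$. Hence $\gamma(S)\ge1/\|\lambda\|_1\ge r^{-r/2-1}$. ∎

We use the following two published results.

**Lemma A.2 (Tucker, 1956).** For every real matrix $M$, there are a partition $[m]=F\cup Z$ and vectors $p^\dagger,\lambda^\dagger$ such that:

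- $p^\dagger$ is positive on $F$, zero on $Z$, and satisfies $M^\top p^\dagger=0$;
- $M\lambda^\dagger$ is zero on $F$ and positive on $Z$.

**Lemma A.3 (Alon & Vu, 1997).** There are invertible matrices $A\in\{-1,1\}^{n\times n}$ whose inverse has an entry of absolute value at least $2^{\frac12n\log_2n-(2+o(1))n}$. For all large $n$, this is at least $5^{-n}n^{n/2}$.

### A.2 Fast and slow rounds

In this subsection $D$ is uniform. Take a partition as in Lemma A.2 and put
$$
Q=\sum_{i\in F}w_i-L^\star,\qquad z=\sum_{i\in Z}w_i,\qquad\text{so that } f=Q+z .
$$
Adding large multiples of $\lambda^\dagger$ sends $z$ to $0$ and leaves $Q$ unchanged. Hence $\inf Q=0$, and in particular $Q\ge0$.

**Lemma A.4 (Curvature on $F$).** Suppose $L^\star>0$ and let $K\ge1$. Then $\inf Q$ is attained, and there is $\sigma\in(0,1]$ such that
$$
\|M_F^\top w_F\|_\infty\ge\sigma\sqrt Q\qquad\text{whenever }L(\lambda)\le K.\tag{3}
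$$

*Proof.* Since $L^\star>0$, the set $F$ is nonempty. Let $V$ be the range of $M_F$, and let $G(v)=\frac1m\sum_{i\in F}e^{-v_i}$ on $V$.

On $\{G\le K\}$, each coordinate is at least $-\ln(mK)$. The identity $\sum_{i\in F}p^\dagger_iv_i=0$ then bounds each coordinate from above. So this sublevel set is compact and convex. Thus $G$ attains its minimum, and it is $\mu$-strongly convex on this set for some $\mu>0$.

It follows that $Q\le\|P_Vw_F\|_2^2/(2\mu)$, where $P_V$ is the orthogonal projection onto $V$. Finally, $M_F^\top w_F=M_F^\top P_Vw_F$, and $M_F^\top$ is injective on $V$. ∎

Given $K$ and $\sigma$ satisfying (3), define
$$
\theta=\frac{\sigma}{8\sqrt K},\qquad\Lambda=\frac{8K^{3/2}}{\sigma L^\star}.
$$
A round is **fast** if $z\le\theta f$ at its start, and **slow** otherwise. The next lemma uses the usual Łojasiewicz argument for bounding the length of a descent path.

**Lemma A.5 (Fast rounds).** Suppose $L^\star>0$, and run AdaBoost from any point with loss at most $K$. Each fast round satisfies $f'\le(1-\sigma^2/(8K))f$. The total length of all fast rounds is at most $\Lambda$.

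*Proof.* If $f=0$, the step is zero, so assume $f>0$. In a fast round, $Q\ge7f/8$. Since $f\le K$, we also have $z\le\sigma\sqrt f/8$. Therefore
$$
g\ge\sigma\sqrt Q-z\ge\tfrac12\sigma\sqrt f .
$$
Lemma A.1 gives $f-f'\ge g^2/(2K)\ge\sigma^2f/(8K)$. It also gives
$$
\frac{g|\eta|}{2K}\le\ln\cosh\eta\le\ln\frac L{L'}\le\frac{f-f'}{L^\star}.
$$
Combining these bounds,
$$
|\eta|\le\frac{4K}{\sigma L^\star}\cdot\frac{f-f'}{\sqrt f}\le\frac{8K}{\sigma L^\star}\left(\sqrt f-\sqrt{f'}\right).
$$
The gap is nonincreasing along the run and starts below $K$. Summing over the fast rounds proves the claim. ∎

**Lemma A.6 (A slowly moving coordinate).** Suppose $L^\star>0$, take $K=1$, and run AdaBoost from $0$. Let $u:\mathbb R^N\to\mathbb R$ and $H,b>0$ satisfy:

- $u$ is $(1/H)$-Lipschitz for the $\ell_1$-norm;
- $z\le be^{-u}$ along the run.

Put $a=1+2\Lambda/H$. If $u(\lambda_T)\ge U\ge u(0)+a$, then
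$$
T\ge\frac{\sigma(L^\star)^2H^2}{32\,b}\,e^{U-a}.
$$

*Proof.* Every round has $|\eta|\le\cosh\eta\le1/L^\star\le\Lambda$. Using $\tanh s\ge s/(1+s)$ in Lemma A.1, we obtain
$$
\ln\cosh\eta\ge\frac{\eta^2}{2(1+|\eta|)}\ge\frac{L^\star\eta^2}4.\tag{4}
$$

Let $t_0<T$ be the last index with $u(\lambda_{t_0})\le U-a$. The rounds that start at $\lambda_{t_0},\dots,\lambda_{T-1}$ have total length at least $aH=H+2\Lambda$. The first of them has length at most $\Lambda$, and the fast ones have total length at most $\Lambda$. So the slow rounds that start at indices strictly between $t_0$ and $T$ have total length at least $H$.

Let the first of these slow rounds start at $\lambda_{t_1}$. There $u>U-a$, and therefore
$$
f_{t_1}<\frac z\theta\le\frac{8b\,e^{a-U}}{\sigma}.
$$
By (4) and Lemma A.1, the rounds from $t_1$ onward satisfy
$$
\sum\eta^2\le\frac4{L^\star}\ln\frac{L(\lambda_{t_1})}{L^\star}\le\frac{4f_{t_1}}{(L^\star)^2}.
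$$
The Cauchy–Schwarz inequality gives $H^2\le T\sum\eta^2$, and the claim follows. ∎

## B Analysis of the optimal row scaling

In this section $D$ is arbitrary.

### B.1 Proof of Theorem 4.2

(i) Put $d=(\mathbf 1-\boldsymbol\alpha^\star)\odot w$, and let $S$ be its support. The claim is trivial if $S$ is empty.

Suppose $S$ is nonempty and not separable. Then some $p\in\Delta(S)$ has $M^\top p=0$. On $S$ we have $w_i>0$ and $\alpha^\star_i<1$. For small $s>0$, we can therefore increase each $\alpha_i^\star$ with $i\in S$ by $sp_i/w_i$ and remain feasible. The objective of (1) increases by $s$, which is a contradiction.

So $S$ is separable. Since $M^\top w=M^\top d$,
$$
\|M^\top w\|_\infty\ge\gamma(S)\|d\|_1\ge\gamma\|d\|_1 .
$$

(ii) Let $\xi\in\mathbb R^N$. Using $0\le\alpha_i^\star\le1$, then $e^{-x}\ge1-x$, and then feasibility,
$$
L(\lambda+\xi)\ \ge\ \sum_i\alpha_i^\star w_ie^{-(M\xi)_i}\ \ge\ \sum_i\alpha_i^\star w_i\big(1-(M\xi)_i\big)\ =\ \langle\boldsymbol\alpha^\star,w\rangle .
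$$
Taking the infimum over $\xi$ proves (ii). Hence $f\le\|d\|_1$, and (2) follows from (i). ∎

### B.2 Proof of Theorem 4.3

By Lemma A.1 and (2), a round started from any point satisfies
$$
f'\le f-\frac{\gamma^2f^2}{2L}.\tag{5}
$$
We may assume that the gaps stay positive. If $L\le K$, then (5) implies $1/f'\ge1/f+\gamma^2/(2K)$. So $t$ rounds from any point with loss at most $K$ leave a gap of at most
$$
\frac{2K}{2+\gamma^2t}.\tag{6}
$$
Taking $K=1$ proves the first bound. It follows that
$$
T(\varepsilon)\le\left\lceil\frac2{\gamma^2\varepsilon}-\frac2{\gamma^2}\right\rceil\le\frac2{\gamma^2\varepsilon},
$$
and Lemma 3.4 gives the statement for ternary matrices.

For the remaining bound, let $\Phi(x)=L^\star/x+\ln(1/x)$. This function is convex and strictly decreasing, and $\Phi'(f)=-L/f^2$. By (5),
$$
\Phi(f')\ge\Phi(f)+\frac L{f^2}(f-f')\ge\Phi(f)+\frac{\gamma^2}2 .
$$
Since $\Phi(f_0)\ge0$, we have $f_t\le\varepsilon$ as soon as $\gamma^2t/2\ge\Phi(\varepsilon)$. ∎

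### B.3 Proof of Proposition 4.4

The upper bound follows from Theorem 4.3 and $\gamma\le1$.

For the lower bound, choose a separable $S$ with $\gamma(S)=\gamma$, and choose $D\in\Delta(S)$ with $\|M^\top D\|_\infty=\gamma$. Then $L^\star=0$, and Jensen's inequality gives $L(\lambda)\ge e^{-\gamma\|\lambda\|_1}$.

Let $\tau$ be the first index with $L(\lambda_\tau)<1/2$. The first $\tau-1$ rounds satisfy $\sum\ln\cosh\eta\le\ln2$. Each of them therefore has $|\eta|<1.4$, and so $\tanh|\eta|\ge|\eta|/2$. Lemma A.1 gives $\sum\eta^2\le4\ln2<3$.

If round $\tau$ has length greater than $2$, shorten it to length $2$. By Lemma A.1, the resulting loss is at most $1/\cosh2<1/2$. In either case, we obtain a point with loss below $1/2$ and norm at most
$$
\sqrt{3(\tau-1)}+2\le\sqrt{7\tau}.
$$
Thus $\tau\ge(\ln2)^2/(7\gamma^2)$, and $\tau f_{\tau-1}\ge\tau/2\ge1/(30\gamma^2)$. ∎

## C Analysis of the hard instance

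This section proves Theorem 4.5. Throughout, $m$ is sufficiently large.

### C.1 Construction

Choose $\zeta\in\{1,2\}$ so that $m-\zeta$ is even, and put
$$
q=\lceil3\sqrt{m\ln m}\,\rceil,\qquad n=m-\zeta-q+1 .
$$
Take $A$ from Lemma A.3. Permute its rows and columns so that the entry of $A^{-1}$ with largest absolute value is $(A^{-1})_{1n}$. Write
$$
H=|(A^{-1})_{1n}|\ge5^{-n}n^{n/2}.
$$

Let $A_0$ consist of the first $n-1$ rows of $A$. Negating rows of $A$ does not change the absolute values of the entries of $A^{-1}$. Under independent random row signs, Hoeffding's inequality shows that a given column sum of $A_0$ exceeds $2\sqrt{m\ln m}$ in absolute value with probability at most $2/m^2$. By a union bound, we may assume that every column sum of $A_0$ has absolute value at most $q-2$. These sums have the parity of $n-1$, which is the parity of $q$.

We build $M$ in three steps.

1. Below $A_0$, add $q$ **padding rows** with entries $\pm1$, chosen so that every column sums to zero. Each column then has both signs among the padding rows. Let $F$ be the set of these $m-\zeta$ rows.
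2. Add $\zeta$ copies of the last row of $A$. They form $Z$.
3. For each pair of padding rows with opposite signs in column 1, add a copy of column 1 with those two entries exchanged.

There are at most $n+q^2/4=O(m\ln m)$ columns, and each sums to zero over $F$.

The differences between column 1 and the added columns are the vectors $\pm2(e_i-e_{i'})$, over the edges of a complete bipartite graph on the padding rows. They span all zero-sum vectors supported on those rows.

Putting the coefficients $A^{-1}e_n$ on the original columns gives margin $0$ on $A_0$ and margin $1$ on $Z$. The padding margins then sum to zero, so the differences above can cancel them. Thus $(F,Z)$ is a partition as in Lemma A.2, with $p^\dagger=\mathbf 1_F$.

Since $\sum_{i\in F}v_i=0$ for every $\lambda$, we get
$$
L^\star=1-\frac\zeta m\ge\frac12,\qquad Q=\frac1m\sum_{i\in F}\psi(v_i),\qquad z=\frac\zeta me^{-v_Z}.
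$$
Here $\psi(x)=e^{-x}-1+x$, and $v_Z$ is the common margin on $Z$.

### C.2 Curvature on $F$

Assume $L(\lambda)\le1$. Then $Q\le2/m$, so $\psi(v_i)\le2$ and hence $v_i\le3$ on $F$. The ratio $\psi(x)/x^2=\int_0^1(1-s)e^{-sx}ds$ is decreasing and exceeds $1/5$ at $x=3$. Therefore
$$
\|v_F\|_2^2\le5mQ,\qquad\|v_F\|_1\le m\sqrt{5Q}\le\sqrt{10m}.\tag{7}
$$

Next we bound the smallest singular value of $A_0$. By Cramer's rule and $|\det A|\ge1$, the matrix $A_0$ has a maximal minor of absolute value at least $H$. By the Cauchy–Binet formula, the product of its $n-1$ singular values is at least $H$.

Their squares sum to $n(n-1)$. By the AM–GM inequality, the product of the largest $n-2$ is at most
$$
\left(\frac{n(n-1)}{n-2}\right)^{(n-2)/2}\le\sqrt e\,n^{n/2-1}\le n^{n/2}.
$$
So the smallest of the $n-1$ singular values is at least $5^{-n}\ge5^{-m}$.

Let $g_F=\|M_F^\top w_F\|_\infty$. Fix a padding row $i_0$ and put $y=w_F-w_{i_0}\mathbf 1$. The columns sum to zero on $F$, so $M_F^\top y=M_F^\top w_F$.

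Comparing column 1 with the added columns gives $|y_i-y_{i'}|\le g_F$ for padding rows of opposite sign in column 1. Since $y_{i_0}=0$, we have $|y_i|\le2g_F$ on every padding row. The restriction $y_0$ of $y$ to the rows of $A_0$ then satisfies $\|A_0^\top y_0\|_\infty\le(2q+1)g_F\le mg_F$. The singular value bound yields
$$
\|y\|_2\le2m^{3/2}5^mg_F .
$$

By convexity, $\psi(x)\le x(1-e^{-x})$. Together with $\sum_{i\in F}v_i=0$ and (7), this gives
$$
Q\le-\langle w_F,v_F\rangle=-\langle y,v_F\rangle\le\|y\|_2\sqrt{5mQ}.
$$
Hence $\sqrt Q\le2\sqrt5\,m^25^mg_F\le6^mg_F$. So (3) holds with $K=1$ and $\sigma=6^{-m}$, and $\Lambda\le16\cdot6^m$.

### C.3 The slow coordinate

Define $\tilde\lambda\in\mathbb R^n$ from $\lambda$ by adding the coefficients of the added columns to the coefficient of column 1. The margins on the rows of $A$ are $A\tilde\lambda$. Put
$$
u(\lambda)=\frac{\tilde\lambda_1}{(A^{-1})_{1n}}=v_Z+\sum_{i<n}\frac{(A^{-1})_{1i}}{(A^{-1})_{1n}}\,v_i .
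$$
The first expression shows that $u(0)=0$ and that $u$ is $(1/H)$-Lipschitz. The second shows that $|u-v_Z|\le\|v_F\|_1$. By (7), along the run we have
$$
z\le be^{-u},\qquad b=\tfrac2m\,e^{\sqrt{10m}} .
$$

Let $\varepsilon\le1/(5m^2)$ and $T=T(\varepsilon)$. At $\lambda_T$, the bound $Q\le\varepsilon$ and (7) give $\|v_F\|_1\le1$. The bound $z\le\varepsilon$ gives $v_Z\ge\ln\frac1{m\varepsilon}$. Thus
$$
u(\lambda_T)\ge U:=\ln\frac1{m\varepsilon}-1\ge2 .
$$
For large $m$ we have $H\ge2\Lambda$, so $a\le2$. Lemma A.6 now gives
$$
T\ge\frac{6^{-m}H^2}{256\,e^{3+\sqrt{10m}}\;\varepsilon}.
$$
Finally, $H^2\ge25^{-m}n^n$, and $n^n=m^me^{-O(q\ln m)}=m^me^{-o(m)}$. Hence $\varepsilon T\ge(m/150)^me^{-o(m)}\ge(m/200)^m$. ∎

## D Analysis of base model rescaling

### D.1 Proof of Theorem 4.6(i)

If $Z$ were empty, Lemma A.4 would show that the infimum is attained. So $Z$ is nonempty and $z>0$.

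The function $u=-\ln z$ is $1$-Lipschitz for the $\ell_1$-norm, because $|M_{ij}|\le1$. At time $T(\varepsilon)$, we have $u\ge\ln(1/\varepsilon)$. For small $\varepsilon$, Lemma A.6 applies with $H=b=1$ and $U=\ln(1/\varepsilon)$. It gives
$$
T(\varepsilon)\ge\frac{\sigma(L^\star)^2e^{-1-2\Lambda}}{32\,\varepsilon}.\qquad∎
$$

### D.2 Proof of Theorem 4.6(ii)

Since $w_i(2\lambda)=m\,w_i(\lambda)^2$,
$$
L(2\lambda)\le mL(\lambda)^2,\qquad z(2\lambda)\le m\,z(\lambda)^2.\tag{8}
$$
We double only when $L\le1$, so the loss never exceeds $m$. By (6), $\varepsilon_k\le2m/(\gamma^22^k)$, which tends to $0$.

If $L^\star=1$, then $0$ is a minimizer and the algorithm stays there. Otherwise, the doubling takes place in every sufficiently late stage.

**Case $L^\star=0$.** Eventually $L\le1/m$, and by (8) doubling no longer increases the loss. By (5), each round multiplies the loss by at most $1-\gamma^2/2$. This proves the claim.

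**Case $0<L^\star<1$.** Take $K=m$ in Section A.2, and put $c=\sigma^2/(8m)$ and $C=me^\Lambda/\theta$. Consider a stage $k$ that begins with a doubling. By (8), its boosting rounds start with $z\le m\varepsilon_{k-1}^2$.

If all rounds of the stage are fast, Lemma A.5 gives $\varepsilon_k\le me^{-c2^k}$.

Otherwise, consider the first slow round of the stage. The preceding rounds of the stage have total length at most $\Lambda$, so they multiply $z$ by at most $e^\Lambda$. At the start of this round, therefore, $f<z/\theta\le C\varepsilon_{k-1}^2$. The gap does not increase during the rest of the stage.

In both cases,
$$
C\varepsilon_k\le\max\left\{(C\varepsilon_{k-1})^2,\ Cme^{-c2^k}\right\}.\tag{9}
$$
Choose $k_0$ such that $C\varepsilon_{k_0}\le1/e$ and such that, for every $k>k_0$, the doubling occurs and $Cme^{-c2^k}\le e^{-c2^{k-1}}$. Put $c'_M=\min\{2^{-k_0},c/2\}$. Induction using (9) gives $C\varepsilon_k\le\exp(-c'_M2^k)$ for all $k\ge k_0$. Since $C\ge1$, the bound on $\varepsilon_k$ follows.

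Stages $0,\dots,k$ use fewer than $2^{k+1}$ rounds and at most $k+1$ rescalings, which gives the stated counts. ∎

## E Proofs for the examples

### E.1 Proof of Proposition 5.1

Put $x=\lambda^{(1)}-\lambda^{(2)}$ and $u=\lambda^{(1)}+\lambda^{(2)}$, where $\lambda^{(1)},\lambda^{(2)}$ are the two coordinates. Then
$$
L=\tfrac14\left(2e^{-x}+e^x+e^{-u}\right),\qquad f\ge\tfrac14e^{-u}.
$$
The function $L-x^2/4$ is convex. Hence any move with $\Delta u=\rho\,\Delta x$ that does not increase $L$ satisfies
$$
|\Delta x|\le4\,|\partial_xL+\rho\,\partial_uL|,\tag{10}
$$
with the derivatives taken at the starting point.

Let $(x_t,u_t)$ be the state just after round $t$. By (5), $f_t\to0$. So $u_t\to\infty$ and $x_t\to\frac12\ln2>0$. For a sign matrix, the AdaBoost step is an exact line search. Therefore $|\partial_xL|=|\partial_uL|=e^{-u_t}/4$ at $(x_t,u_t)$.

The next rescaling has $\rho=u_t/x_t=O(u_t)$. By (10), it changes $x$ by $O(u_te^{-u_t})$ and $u$ by $O(u_t^2e^{-u_t})$. Afterwards, both partial derivatives are $O(u_te^{-u_t})$. The next boosting round has $\rho=\pm1$, so it changes $u$ by $O(u_te^{-u_t})$.

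Altogether, $|u_{t+1}-u_t|=O(u_t^2e^{-u_t})$. It follows that $e^{u_t}/u_t^2$ increases by $O(1)$ per round. Hence $u_t=O(\ln t)$ and $e^{u_t}=O(t\ln^2t)$. ∎

### E.2 Proof of Proposition 5.2

Let $\varphi(x)=\ln(1+e^{-x})$ and $w_i=-\varphi'(v_i)/m$. Then $g=\|M^\top w\|_\infty=\|\nabla L_{\log}\|_\infty$. Since $\varphi''\le1/4$, each round lowers the loss by at least $2g^2$. In particular, $\varphi(v_i)\le m\ln2$ along the run.

Let $\boldsymbol\alpha^\star$ solve (1) for these weights. Nonnegativity of $\varphi$, convexity and feasibility give, for every $\xi$,
$$
L_{\log}(\lambda+\xi)\ge\frac1m\sum_i\alpha_i^\star\varphi(v_i)-\langle\boldsymbol\alpha^\star\odot w,M\xi\rangle=\frac1m\sum_i\alpha_i^\star\varphi(v_i).
$$
Also $-\varphi'=1-e^{-\varphi}\ge\varphi/(1+\varphi)$, so $\varphi(v_i)/m\le(m+1)w_i$. By Theorem 4.2(i), the logistic gap $f$ satisfies
$$
f\le\frac1m\sum_i(1-\alpha_i^\star)\varphi(v_i)\le(m+1)\langle\mathbf 1-\boldsymbol\alpha^\star,w\rangle\le\frac{(m+1)g}{\gamma}.
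$$
Thus, while the gap is positive, $1/f$ increases by at least $2\gamma^2/(m+1)^2$ in each round. This proves the claim. ∎
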